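# Feedback screening and an all-or-nothing estimation boundary for ultrahigh dimensional Gaussian data with single-index missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a response that is missing at random when the number of features satisfies $\log p\le n^{\xi}$. The features are standardized Gaussian variables with an unknown well-conditioned correlation matrix. The log response probability is an unknown function of one linear index, with bounded derivatives. The index may be dense and impossible to estimate, but some small set of features must be visibly correlated with missingness. The response follows no model: we assume only that each active feature has marginal signal at least $n^{-\alpha}$ in the complete data. If $2\alpha+\xi<1$, we construct weights, in time linear in $p$, that have the sure screening property and estimate the mean of every bounded function of the response at rate $n^{-1/2}$. If $2\alpha+\xi>1$, no estimator of the response distribution is uniformly consistent. The method feeds the results of weighted screening back into the missingness model. Some use of the responses is necessary: for $2\alpha+\xi<1$, weights that ignore them have worst-case mean squared error at least of order $n^{2\alpha+\xi-1}$.

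**Key words:** Ultrahigh dimensional data, feature screening, missing at random, inverse probability weighting, minimax risk

## 1. Introduction

In ultrahigh dimensional problems the number of features $p$ may be as large as $\exp(n^{\xi})$, where $n$ is the sample size. A model for the response is then hard to specify. Feature screening replaces the model by one assumption: every active feature has some marginal association with the response.

For complete data, [1] introduced sure independence screening and its iterated version. [2] gave a model-free index, and [3] gave an index based on quantiles. A marginal covariance of size $n^{-\alpha}$ can be separated from the noise in $p$ such statistics when $2\alpha+\xi<1$.

When responses are missing at random, the observed marginal associations are biased. [4] corrected them by inverse probability weights. [6] and [7] also used a preliminary screening of the missing indicator. The starting point of this paper is Wang, Gao and Lai [5], who weighted the index of [3] and averaged over quantile levels. Their analysis needs root-$n$ estimates of the weights and of the response quantiles. For the weights, it relies on exact selection of a sparse logistic model with probabilities bounded away from zero. This leaves open whether accurate weights can be found when the missingness mechanism cannot be learned.

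The literature on estimating a mean suggests that this is difficult. [8] showed that uniformly consistent estimation is impossible without structure. [9] obtained root-$n$ rates when both the propensity score and the outcome regression can be estimated well enough. [10] left the propensity score unmodelled, with a linear outcome of sparsity $o(\sqrt n/\log p)$. [11] allowed an arbitrary outcome, with a logistic propensity score of that sparsity. [12] proved consistency when neither function can be estimated, for a linear outcome, a known link, $p$ proportional to $n$, and Gaussian features with known or estimable covariance.

We show that the screening assumption can take the place of both an outcome model and a sparse mechanism. We work with well-conditioned Gaussian features and a smooth single-index mechanism with a visible component; see (C1)–(C4) below. In this class, with $p=\lfloor\exp(n^\xi)\rfloor$, the minimax mean squared error for $P(Y\le 0)$ has order

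$$
n^{-1}\quad\text{if }2\alpha+\xi<1,\qquad\qquad 1\quad\text{if }2\alpha+\xi>1. \tag{1}
$$

The risk thus jumps from the parametric order to a constant at the complete-data screening boundary. The link and the correlation matrix are unknown, and the response probability may approach zero. The response may depend arbitrarily on as many as order $n^{2\alpha}$ features, which can far exceed $\sqrt n$. The results of [9–11] are not special cases of ours, since they need neither Gaussian features nor marginal signals.

The difficulty is that screening needs weights, while the weights need the active set. Two facts resolve it. First, once no remaining feature has a detectable partial covariance with the missing indicator, missingness can conceal only a small fraction of the undiscovered active features. Adding the discovered ones to the missingness model then exposes most of the rest. Second, the error in a fitted index acts, up to order $n^{-1/2}$, like independent measurement error, however irregular the response is. Its effect can therefore be extrapolated away.

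Several ingredients are borrowed. Outcome predictors are used to choose adjustment variables in [13–15]; there they are identified from the observed outcomes, whereas our signal condition concerns the unobserved complete-data law. Our forward step resembles [1, 16]. Least squares under an unknown link is studied in [17], subclassification in [18], and simulation-extrapolation in [19]. [20] studied weighting with mismeasured covariates, and [21] studied higher-order bias reduction in Gaussian models. Our lower bounds use the sparse-mixture second moment method, as in [22].

Section 2 gives the method and its properties. Section 3 gives analytic examples, and Section 4 concludes. The proofs are in Section 5.

## 2. Feedback Screening and Weighting

We observe $n$ independent copies of $(\boldsymbol X,\delta,\delta Y)$. Here $\boldsymbol X=(X_1,\dots,X_p)^T$ has standard normal margins, and $\delta=1$ when $Y$ is observed. The active set $\mathcal A$ is such that $Y$ is independent of $\boldsymbol X$ given $X_{\mathcal A}$. Define

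$$
f_{k,y,x}=I(Y\le y)\{I(X_k\le x)-\Phi(x)\},\qquad \omega_k=\sup_{y,x}|Ef_{k,y,x}|,
$$

where $\Phi$ is the standard normal distribution function. Thus $\omega_k$ is the largest marginal signal of $X_k$ over all quantile levels.

### 2.1. Screening method

Let $\alpha,\xi>0$ and $2\alpha+\xi<1$. Put

$$
\gamma=\frac{1-2\alpha-\xi}{8},\quad J=\lceil 1/\gamma\rceil,\quad m=\lceil 1/\xi\rceil,\quad \lambda_j=n^{-\alpha-2\gamma}(\log n)^j,\quad N_0=\lfloor n^{1-2\gamma}\rfloor .
$$

The method works with disjoint batches of $N$ observations, and $\mathbb P_N$ denotes a batch average. To *fit an index* on a set $S$ means to regress $\delta$ on $X_S$ by least squares, without intercept, on a new batch. The fitted linear function is denoted by $V$, with $V=0$ for empty $S$.

**Forward step.** This step enlarges $S$ in phases $j=1,\dots,J$. In phase $j$, repeat the following.

1. Fit an index $V$ on $S$. On another new batch compute $\hat c_k=\mathbb P_N\{(\delta-V)X_k\}$ for all $k$.
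2. Let $G=\{k:|\hat c_k|\ge\lambda_j\}$. If $\sum_{k\in G}\hat c_k^2\le n^{-\gamma j}$, end the phase. Otherwise replace $S$ by $S\cup G$.

**Weighting step.** This step uses three new batches. On the first, fit an index $V$ on $S$. On the second, compute

$$
\hat\sigma^2=\mathbb P_NV^2,\qquad \hat\eta^2=\max[0,\mathbb P_N\{V(V-\delta)\}].
$$

On the third, give each observation an independent standard normal variable $\zeta$, and set

$$
V_j=V+(j-1)^{1/2}\hat\eta\zeta,\qquad j=1,\dots,m.
$$

Stratify $V_j$ into $H=\lceil N^{2/3}\rceil$ intervals of equal probability under the centred normal law with variance $\hat\sigma^2+(j-1)\hat\eta^2$. For a function $f(\boldsymbol X,Y)$, let $\hat\mu_{S,j}(f)$ be the sum over strata of the stratum's share of the batch times the mean of $f$ among its respondents. A stratum without respondents contributes zero. Define

$$
\hat\mu_S(f)=\sum_{j=1}^m(-1)^{j-1}\binom mj\hat\mu_{S,j}(f). \tag{2}
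$$

This is a weighted sum over respondents. The weights do not depend on $f$. They may be negative, and their absolute values sum to at most $2^m$.

**Feedback.** Start from $S=\varnothing$, and use batches of size $N_0$ from the first half of the sample. Perform $J+1$ rounds. In each round, run the forward step and then the weighting step, and compute

$$
\hat\omega_k=\sup_y\max_{1\le i<n}\big|\hat\mu_S(f_{k,y,\Phi^{-1}(i/n)})\big|,\qquad \hat{\mathcal A}=\{k:\hat\omega_k\ge n^{-\alpha}/2\}.
$$

Then replace $S$ by $S\cup\hat{\mathcal A}$.

The last round supplies the screening output $\hat\omega_k,\hat{\mathcal A}$ and a final set $\hat S$. Apply the weighting step to $\hat S$ on the second half of the sample, with $N=\lfloor n/6\rfloor$, and call the result $\hat\mu$. If the batches run out or $|S|$ exceeds $n^{2\alpha+4\gamma}$, stop and return zero estimates. The only inputs are $\alpha$ and $\xi$, and the cost is $O(n^2p+n^3)$ operations.

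### 2.2. Sure screening and estimation properties

Fix a constant $K\ge1$. We use the following conditions.

- C1. $\boldsymbol X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[K^{-1},K]$.
- C2. $P(\delta=1\mid\boldsymbol X,Y)=g(\theta^T\boldsymbol X)$, where $\theta^T\Sigma\theta=1$ and $g:\mathbb R\to(0,1]$. The derivatives of $\log g$ of orders $1,\dots,2m$, with $m=\lceil1/\xi\rceil$, are continuous and bounded in absolute value by $K$.
- C3. Some set $\mathcal V$ of at most $n^{2\alpha}$ features satisfies $\|E(\delta X_{\mathcal V})\|\ge K^{-1}$, in Euclidean norm.
- C4. $\omega_k\ge n^{-\alpha}$ for every $k\in\mathcal A$.

**Remark:** None of $\Sigma,\theta,g,\mathcal V,\mathcal A,K$ is known to the method. Condition (C2) includes logistic mechanisms whose linear predictor has bounded variance. It requires no sparsity and no lower bound on $g$. Condition (C3) holds if one feature, active or not, has covariance at least $K^{-1}$ with $\delta$. It excludes data that are missing completely at random, or nearly so.

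For continuous $Y$, the utility used in [3, 5] is at most $\omega_k^2$ at every quantile level. So (C4) holds if each active feature has utility at least $n^{-2\alpha}$ at some level. At this signal strength, the bound in Theorem 2.1 of [5] covers $4\alpha+\xi<1$.

Below, $c$ and $C$ are positive constants that depend only on $\alpha,\xi,K$, and $n$ is large in terms of these quantities.

**Theorem 2.1.** *(Sure screening property) Suppose $2\alpha+\xi<1$, $\log p\le n^\xi$, and (C1)–(C4) hold. With probability at least $1-n^{-2}$,*

$$
\max_{k\le p}|\hat\omega_k-\omega_k|\le n^{-\alpha-\gamma},\qquad \mathcal A\subseteq\hat{\mathcal A}\subseteq\{k:\omega_k\ge n^{-\alpha}/4\},\qquad |\hat{\mathcal A}|\le Cn^{2\alpha}\log^2n .
$$

*In particular, $\hat{\mathcal A}=\mathcal A$ on this event if the features are independent.*

**Theorem 2.2.** *(Root-$n$ estimation) Under the assumptions of Theorem 2.1, every fixed measurable $f=f(X_{\mathcal A},Y)$ with $|f|\le1$ satisfies*

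$$
E\{\hat\mu(f)-Ef\}^2\le C/n .
$$

*Moreover, with probability at least $1-2n^{-2}$,*

$$
\sup_y\big|\hat\mu\{I(Y\le y)\}-P(Y\le y)\big|\le C(\log n/n)^{1/2}.
$$

The last bound gives the same rate for any quantile of $Y$ near which the density is bounded below.

**Theorem 2.3.** *(Lower bounds) Let $\alpha>0$, $0<\xi<1$ and $p=\lfloor\exp(n^\xi)\rfloor$, and let $K$ be large enough in terms of $\xi$. Let $\mathcal P$ consist of the laws satisfying (C1)–(C4) with $\Sigma=I$ and a logistic mechanism.*

*(a) If $2\alpha+\xi>1$, every estimator $\hat F$ satisfies*
$$\sup_{\mathcal P}E\{\hat F-P(Y\le0)\}^2\ge c.$$
*For all $\alpha$ and $\xi$, this supremum is at least $c/n$.*

*(b) If $2\alpha+\xi<1$, any real weights $W_i$ computed from $(\boldsymbol X_l,\delta_l)_{l\le n}$ alone satisfy*
$$
\sup_{\mathcal P}E\Big\{\sum_{i=1}^nW_i\delta_i\operatorname{sign}(Y_i)-E\operatorname{sign}(Y)\Big\}^2\ge c\,n^{2\alpha+\xi-1}.
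$$

Theorems 2.2 and 2.3(a) prove (1). Part (b) applies to every method that finishes its weights before looking at the responses, including the weights of [5]. In the worst case, such methods lose a factor of order at least $n^{2\alpha+\xi}$ in mean squared error.

## 3. Examples

In these examples $\Sigma=I$ and $\Lambda(u)=(1+e^{-u})^{-1}$.

**Example 3.1** (A mechanism that cannot be estimated). Let $P(\delta=1\mid\boldsymbol X)=\Lambda(X_1+b^T\boldsymbol X)$, where $b$ is any unit vector with $b_1=0$. Conditions (C1)–(C3) hold with $\mathcal V=\{1\}$. There are $e^{cp}$ such vectors at mutual distance at least one. Their propensity scores are at $L^2$ distance at least $c$, because their linear projections are. For a fixed law of $Y$ given $\boldsymbol X$, the Kullback–Leibler divergences between the samples are at most $Cn$. By Fano's inequality, the propensity score has no uniformly consistent estimator when $p/n\to\infty$.

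**Example 3.2** (A concealed feature). Let $P(\delta=1\mid\boldsymbol X)=\Lambda(X_1)$ and $h_0=E(\operatorname{sign}X_1\mid\delta=1)>0$. Let $Y=\pm1$, with

$$
E(Y\mid\boldsymbol X)=\{\operatorname{sign}X_1+(\operatorname{sign}X_1-h_0)\operatorname{sign}X_2\}/3 .
$$

Both $\omega_1$ and $\omega_2$ are positive constants, but $X_2$ is independent of $(\delta,\delta Y)$. So (C4) does not give marginal signals in the observed data.

**Example 3.3** (The family used in Theorem 2.3). Let $s=\lfloor n^{2\alpha}/700\rfloor$. For a set $\mathcal I\subseteq\{2,\dots,p\}$ of size $s$, put $Z_{\mathcal I}=s^{-1/2}\sum_{k\in\mathcal I}X_k$. For $0<a\le1$, let

$$
P(\delta=1\mid\boldsymbol X)=\Lambda(X_1+aZ_{\mathcal I}),\qquad h(x)=E(\operatorname{sign}Z_{\mathcal I}\mid X_1=x,\delta=1).
$$

Let $Y=Be^{X_1}$, where $B=\pm1$ is independent of $\delta$ given $\boldsymbol X$, and

$$
E(B\mid\boldsymbol X)=b\{\operatorname{sign}Z_{\mathcal I}-h(X_1)\},\qquad b=\pm1/4 .
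$$

Conditions (C1)–(C3) hold with $\mathcal V=\{1\}$. For $k\in\mathcal I$,

$$
|Ef_{k,0,0}|=(8\pi)^{-1}\arcsin(s^{-1/2})\ge n^{-\alpha}.
$$

The event $\{Y\le-1\}$ has probability at least $1/8$ and forces $X_1\ge0$, so $\omega_1\ge1/16$. Hence (C4) holds with $\mathcal A=\{1\}\cup\mathcal I$.

Since $\Lambda$ is increasing with positive derivative, $h\ge0$ everywhere and $h\ge ca$ on $[-1,1]$. Therefore

$$
EB=-b\,Eh(X_1),\qquad Eh(X_1)\ge ca,\qquad E(B\mid X_1,\delta=1)=0. \tag{3}
$$

## 4. Conclusion

Under (C1)–(C4), the complete-data screening boundary also separates root-$n$ estimation from inconsistency for a missing response. On the favourable side, neither an outcome model nor an estimable mechanism is needed, but the weights must use the responses.

The proofs use Gaussian features and the single-index form in an essential way. We have not treated the boundary $2\alpha+\xi=1$, mechanisms that fail (C3), or the limit distribution of $\hat\mu$. The tuning was chosen for the proofs, and we make no claim about performance in small samples.

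## 5. Supplementary material: Technical Proofs

Until the proof of Theorem 2.3, the assumptions of Theorem 2.1 are in force. Write $\kappa=n^{-\alpha}$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable.

By Stein's identity, $E(\delta\boldsymbol X)=\beta\Sigma\theta$, where $\beta=E(\delta\theta^T\boldsymbol X)$. Condition (C3) and $\|\Sigma\theta\|\le K^{1/2}$ give

$$K^{-3}\le\beta^2\le\operatorname{Var}\delta\le\min(1/4,E\delta).$$

Since $g(u)\le g(0)e^{K|u|}$, it follows that $g(0)\ge c$. Put $U=\beta\theta^T\boldsymbol X$, the linear projection of $\delta$ on $\boldsymbol X$. For a set $S$, define

$$
U_S=E(U\mid X_S),\qquad e(S)=\operatorname{Var}U_S\le\tfrac14,\qquad c_k(S)=E\{(\delta-U_S)X_k\},
$$
$$
\pi_S=E(\delta\mid X_S),\qquad \mu_S(f)=E(\delta f/\pi_S).
$$

Note that $c_k(S)=0$ for $k\in S$. Because $U-U_S$ is independent of $X_S$, we have $\pi_S=g_S(U_S)$ with $g_S(u)=Eg\{(u+U-U_S)/\beta\}$. Condition (C2) then gives, uniformly in $S$,

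$$
ce^{-C|u|}\le g_S(u)\le1,\qquad |g_S^{(l)}|\le Cg_S\quad(l\le2m),\qquad \|\delta/\pi_S\|_2\le C. \tag{4}
$$

The conditional covariance of $X_{G\setminus S}$ given $X_S$ has eigenvalues in $[K^{-1},K]$. Thus, for every set $G$,

$$
K^{-1}\|c_G(S)\|^2\le e(S\cup G)-e(S)\le K\|c_G(S)\|^2 . \tag{5}
$$

**Lemma 5.1.** *Let $T$ be a nonempty set of features, and choose any $f_k=f_{k,y_k,x_k}$ for $k\in T$. For every square integrable $D$,*

$$
\sum_{k\in T}\{E(Df_k)\}^2\le K\log_2^2(4|T|)\,\|D\|_2^2 .
$$

*Consequently, if $\|D\|_2\le C$, at most $Cn^{2\alpha}\log^2n$ features satisfy $\sup_{y,x}|E(Df_{k,y,x})|\ge\kappa/4$.*

*Proof.* Put $\varphi_k=I(X_k\le x_k)-\Phi(x_k)$. The normalized Hermite polynomials of degree $l\ge1$ in the coordinates of $\boldsymbol X$ have covariance matrix $(\Sigma_{jk}^l)_{j,k}$. Its operator norm is at most $K$ by Schur's inequality. Expanding each $\varphi_k$ gives $\|\sum a_k\varphi_k\|_2^2\le K\sum a_k^2$ for all real $a_k$.

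Order $T$ by decreasing $y_k$. Then $\sum a_kf_k$ is a partial sum, of random length, of the sequence $a_k\varphi_k$. There are at most $L=\log_2(4|T|)$ dyadic scales, and every initial segment is a disjoint union of at most one dyadic block per scale. By Cauchy–Schwarz, every squared partial sum is at most $L$ times the sum of all squared block sums. Hence $\|\sum a_kf_k\|_2^2\le KL^2\sum a_k^2$. This is the Rademacher–Menshov argument, and duality gives the first claim.

The set in the second claim therefore satisfies $|T|\le C\kappa^{-2}\log^2(4|T|)$, which gives the stated bound. □

**Lemma 5.2.** *Let $G\supseteq\mathcal A$ and $D=\pi_{S\cup G}/\pi_S-1$. Then $\mu_S(f)-Ef=E(Df)$ for every bounded $f(X_G,Y)$, and $\|D\|_2\le C\|c_G(S)\|$.*

*Proof.* The function $\bar f=E(f\mid\boldsymbol X)$ depends only on $X_G$. Since $Y$ is missing at random,

$$\mu_S(f)=E(\delta\bar f/\pi_S)=E(\pi_{S\cup G}\bar f/\pi_S)=E\{(1+D)f\}.$$

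The variable $\Delta=U_{S\cup G}-U_S$ is normal and independent of $X_S$, with variance $e(S\cup G)-e(S)\le1/4$. Also $\pi_{S\cup G}=g_{S\cup G}(U_S+\Delta)$, and $\pi_S$ is the average of this expression over $\Delta$. By (4), $\log g_{S\cup G}$ is Lipschitz. Thus $|\log(1+D)|\le C(|\Delta|+\|\Delta\|_2)$, which implies $\|D\|_2\le C\|\Delta\|_2$. Now apply (5). □

In the next two lemmas, $S$ is a fixed set and

$$
N_0\le N\le n,\qquad d=|S|\le Nn^{-\xi},\qquad 1\le t\le2n^\xi,\qquad \rho=(t/N)^{1/2}.
$$

In particular $\rho\le2n^{-\alpha-3\gamma}$. For nonempty $S$, transform $X_S$ linearly into $Z\sim N(0,I_d)$ so that $U_S=\nu Z_1$, where $\nu^2=e(S)$. Then $P(\delta=1\mid Z)=\psi(Z_1)$ with $\psi(z)=g_S(\nu z)$. Hence $(Z_1,\delta)$ is independent of $(Z_2,\dots,Z_d)$. Write the fitted index as $V=\hat b^TZ$, and let $\mathbf e_1$ be the first coordinate vector.

**Lemma 5.3.** *For each fixed unit vector $w$, with probability at least $1-Ce^{-t}$,*

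$$
|w^T(\hat b-\nu\mathbf e_1)|\le C\rho,\qquad \|\hat b-\nu\mathbf e_1\|^2\le C(d+t)/N .
$$

*Also $\max_k|\hat c_k-c_k(S)|\le C\rho$ with probability at least $1-Cpe^{-t}$.*

*Proof.* Let $\mathbf Z$ be the $N\times d$ design matrix, $\mathbf z$ its first column, and $\boldsymbol\delta$ the vector of indicators. Write $\boldsymbol\delta=\hat\nu\mathbf z+\mathbf r$ with $\mathbf r\perp\mathbf z$. Then $\|\mathbf r\|\le N^{1/2}$ and

$$
\hat b=\hat\nu\mathbf e_1+(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T\mathbf r .
$$

Bernstein's inequality gives $|\hat\nu-\nu|\le C\rho$ with probability at least $1-Ce^{-t}$.

Given $(\mathbf z,\boldsymbol\delta)$, the law of $\mathbf Z$ is invariant under orthogonal maps of $\mathbb R^N$ that fix $\mathbf z$. So the law of the second term is unchanged if $\mathbf r$ is replaced by a conditionally independent uniform vector of the same length in $\mathbf z^\perp$.

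With probability at least $1-e^{-cN}$, the smallest singular value of $\mathbf Z$ is at least $N^{1/2}/2$. In that case $\|\mathbf Z(\mathbf Z^T\mathbf Z)^{-1}w\|\le2N^{-1/2}$, and concentration on the sphere gives the first bound. The second follows by applying the first over a $1/2$-net of size at most $5^d$, with $t+2d\le N$ in place of $t$.

Finally,

$$E(\hat c_k\mid\hat b)-c_k(S)=-(\hat b-\nu\mathbf e_1)^TE(ZX_k),\qquad \|E(ZX_k)\|\le1.$$

Use the first bound, Bernstein's inequality on the second batch, and a union bound over $k$. For empty $S$, only the last two steps are needed. □

**Lemma 5.4.** *Suppose $e(S)\ge1/(4K^3)$. Let $\mathcal F$ be a finite nonempty class of functions of $(\boldsymbol X,Y)$ bounded by one in absolute value. With probability at least $1-C|\mathcal F|e^{-t}-n^{-3}$,*

$$
\max_{f\in\mathcal F}|\hat\mu_S(f)-\mu_S(f)|\le C\rho .
$$

*The same bound holds simultaneously for all $I(Y\le y)f$, with $f\in\mathcal F$ and $y\in\mathbb R$, with probability at least $1-Cn^6|\mathcal F|e^{-t}-2n^{-3}$.*

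*Proof.* Except for event (7), each probabilistic bound below fails with probability at most $Ce^{-t}$ for a given $f$.

*Step 1: the fitted index.* Write $V=aZ_1+\eta\,u^TZ$, where $\eta\ge0$ and $u$ is a unit vector orthogonal to $\mathbf e_1$. Rotating the last $d-1$ columns of the design shows that $u$ is uniformly distributed. If $d=1$, this term is absent.

Lemma 5.3 gives $|a-\nu|\le C\rho$, so $a\ge c$. Given the first batch, $EV^2=a^2+\eta^2$ and $E\{V(V-\delta)\}=\eta^2+a(a-\nu)$. Lemma 5.3 and Bernstein's inequality therefore give

$$
\eta^2\le C(d+t)/N,\qquad |\hat\eta^2-\eta^2|\le C\rho,\qquad |\hat\sigma^2-a^2-\eta^2|\le C\rho. \tag{6}
$$

Condition on the first two batches. Then $V_j/a$ is $Z_1$ plus independent normal noise of variance

$$
v_j=\{\eta^2+(j-1)\hat\eta^2\}/a^2=jv_1+O(\rho)=o(1).
$$

Hence $P(\delta=1\mid V_j)=\psi_{v_j}(V_j/a)$, where

$$
\psi_v(z)=E\,\psi\Big\{\frac z{1+v}+\Big(\frac v{1+v}\Big)^{1/2}\zeta\Big\}.
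$$

Put $w_v=1/\psi_v$ for $0\le v\le1$. Differentiating a normal convolution in its variance gives half its second spatial derivative. So (4) shows that $\log\psi_v$ is uniformly Lipschitz and that

$$
|\partial_v^i\partial_z^lw_v(z)|\le Ce^{C|z|}\qquad(2i+l\le2m).
$$

*Step 2: subclassification.* Fix $j$. For stratum $h$, let $P_h$ be its probability, $q_h$ its response probability, and $\bar f_h$ the conditional mean of $f$ for a respondent in it. Let $N_h$ and $R_h$ be its numbers of observations and respondents.

By (6), the variance used to form the strata has relative error $O(n^{-\alpha})$. The cut points are $O(\sqrt{\log N})$. Thus $c/H\le P_h\le C/H$ and $q_h\ge\exp(-C\sqrt{\log N})$, so $NP_hq_h\ge N^{1/4}$. By Chernoff's bound, with probability at least $1-n^{-3}$,

$$
N_h\le2NP_h,\qquad R_h\ge NP_hq_h/2\qquad\text{for all }h\text{ and }j. \tag{7}
$$

Given the stratum labels and the indicators, the respondents' values of $f$ are independent, with means $\bar f_h$. On (7), their squared weights sum to

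$$
\sum_h\frac{N_h^2}{N^2R_h}\le\frac8N\sum_h\frac{P_h}{q_h}\le\frac8NE\{1/\psi(Z_1)\}\le\frac CN,
$$

by Jensen's inequality and (4). Apply Hoeffding's inequality conditionally, and then to the bounded average $\sum_h(N_h/N)\bar f_h$. This gives

$$\Big|\hat\mu_{S,j}(f)-\sum_hP_h\bar f_h\Big|\le C\rho.$$

Now $\sum_hP_h\bar f_h=E(\delta f/q)$, where $q=q_h$ on stratum $h$. On each stratum, the conditional mean of $|\psi_{v_j}(V_j/a)/q-1|$ is at most $2$. It is also at most $C$ times the stratum's width, since $\log\psi_{v_j}$ is Lipschitz. The bounded strata have total width $O(\sqrt{\log N})$. Replacing $1/q$ by $w_{v_j}(V_j/a)$ therefore costs $O(\sqrt{\log N}/H)=O(\rho)$. Thus

$$
\hat\mu_{S,j}(f)=E\{\delta f\,w_{v_j}(V_j/a)\}+O(\rho). \tag{8}
$$

*Step 3: the direction of the error.* Define

$$
r(Z)=E(\delta f\mid Z),\qquad r_0(Z_1)=E(r\mid Z_1),\qquad D_u=E(r\mid Z_1,u^TZ)-r_0(Z_1),
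$$
$$
\Psi(v)=E\{r_0(Z_1)\,w_v(Z_1+v^{1/2}\zeta)\}.
$$

Let $\tilde w(z)=Ew_{v_j}\{z+(j-1)^{1/2}\hat\eta\zeta/a\}$. The expectation in (8) is $E\{r(Z)\tilde w(Z_1+\eta u^TZ/a)\}$. Since $E(D_u\mid Z_1)=0$, it equals

$$
\Psi(v_j)+E\big[D_u\{\tilde w(Z_1+\eta u^TZ/a)-\tilde w(Z_1)\}\big].
$$

By Cauchy–Schwarz and the derivative bound in Step 1, the last term is at most $C\eta\|D_u\|_2$ in absolute value.

Expand $r$ in normalized Hermite tensors of $(Z_2,\dots,Z_d)$. Its coefficients are symmetric tensors $r_l(Z_1)$ with $\sum_lE\|r_l\|_{\rm HS}^2=Er^2\le1$. Conditioning on $(Z_1,u^TZ)$ retains the coefficients $\langle r_l,u^{\otimes l}\rangle$. Hence

$$
\|D_u\|_2^2=\sum_{l\ge1}E\langle r_l,u^{\otimes l}\rangle^2\le\sum_{l\ge1}E\|r_l(u,\cdot,\dots,\cdot)\|_{\rm HS}^2=u^TMu .
$$

Here $M$ is a nonrandom positive semidefinite matrix with trace at most one.

In an eigenbasis of $M$, each coordinate of $u$ satisfies $E\exp(cd\,u_i^2)\le2$. Jensen's inequality gives $E\exp(cd\,u^TMu)\le2$. So $\|D_u\|_2^2\le\min(1,Ct/d)$ with probability at least $1-2e^{-t}$. Together with (6), this yields $\eta\|D_u\|_2\le C\rho$. Therefore

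$$\hat\mu_{S,j}(f)=\Psi(v_j)+O(\rho).$$

*Step 4: extrapolation.* We have $\Psi(0)=\mu_S(f)$. For $i\le m$,

$$
\Psi^{(i)}(v)=E\big[r_0(Z_1)\{(\partial_v+\tfrac12\partial_z^2)^iw_v\}(Z_1+v^{1/2}\zeta)\big],
$$

which is bounded by $C$ on $[0,1]$. No derivative falls on $r_0$, so no smoothness of the response is used. It follows that $\Psi(v_j)=\Psi(jv_1)+O(\rho)$. The bound for an $m$th finite difference gives

$$
\Big|\sum_{j=1}^m(-1)^{j-1}\binom mj\Psi(jv_1)-\Psi(0)\Big|\le Cv_1^m\le C(n^{-\xi m}+\rho^2)\le C\rho .
$$

By (2) and a union bound over $\mathcal F$, the first claim follows.

*Step 5: all thresholds.* Cut the line at the $i/n^6$ quantiles of $Y$, treating the cut points as separate cells. Each open cell has probability at most $n^{-6}$. With probability at least $1-n^{-4}$, no open cell contains two responses.

On this event, every half-line can be replaced by one of at most $2n^6$ fixed unions of cells. The replacement contains the same observations and differs by a set of probability at most $n^{-6}$. It leaves $\hat\mu_S$ unchanged, and it changes $\mu_S$ by at most $Cn^{-3}$, by (4). Apply the first claim to the resulting finite class. □

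**Lemma 5.5.** *Suppose all estimates in a forward step satisfy $\max_k|\hat c_k-c_k(S)|\le\lambda_1/2$. Then the step makes at most $Cn^\gamma$ updates. At any time, the number of features added is at most $4K\lambda_1^{-2}$ times the increase in $e(S)$. At the end,*

$$
\max_k|c_k(S)|\le2\lambda_J,\qquad e(S)\ge1/(4K^3). \tag{9}
$$

*Proof.* In phase $j$, we have $|\hat c_k|/2\le|c_k|\le2|\hat c_k|$ on $G$, and $|c_k|\le2\lambda_j$ outside $G$. By (5), each update increases $e(S)$ by at least

$$
(4K)^{-1}\max\{n^{-\gamma j},\lambda_j^2|G|\}. \tag{10}
$$

This proves the claim about the number of features.

Let $G_j$ be the set added so far in phase $j$, and let $E_j$ be the corresponding increase in $e(S)$. Then $E_1\le1/4$. For $j\ge2$, apply (5) at the set that ended phase $j-1$. The stopping rule of that phase and (10) give

$$
E_j\le4Kn^{-\gamma(j-1)}+4K\lambda_{j-1}^2|G_j|\le4Kn^{-\gamma(j-1)}+\frac{16K^2}{\log^2n}E_j .
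$$

Hence $E_j\le8Kn^{-\gamma(j-1)}$. By (10), each phase makes at most $32K^2n^\gamma$ updates.

When phase $J$ ends, $\sum_{k\in G}\hat c_k^2\le n^{-1}<\lambda_J^2$. So $G$ is empty, which proves the first part of (9). For the second part, (C3) gives

$$
\{Ke(S)\}^{1/2}\ge\|E(U_SX_{\mathcal V})\|\ge K^{-1}-2\lambda_Jn^\alpha\ge(2K)^{-1}. \qquad\square
$$

**Proof of Theorem 2.1.** Take $t=2n^\xi$ and $N=N_0$. Call a computation *accurate* if the relevant conclusion of Lemma 5.3 or 5.4 holds. In Lemma 5.4 we use all $y$ and the at most $np$ functions $I\{X_k\le\Phi^{-1}(i/n)\}-i/n$. Accurate computations have error $O(n^{-\alpha-3\gamma})=o(\lambda_1)$.

Suppose all computations so far have been accurate. Since $e(S)$ never decreases and is at most $1/4$, the forward steps have added at most $K\lambda_1^{-2}$ features in total. Lemma 5.1 with $D=\delta/\pi_S$ shows that each set $\hat{\mathcal A}$ has size at most $Cn^{2\alpha}\log^2n$. Hence

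$$
|S|\le K\lambda_1^{-2}+Cn^{2\alpha}\log^2n\le n^{2\alpha+4\gamma}\le N_0n^{-\xi}.
$$

By Lemma 5.5, at most $Cn^\gamma N_0=o(n)$ observations have been used, and (9) holds before each weighting step. Thus the lemmas apply to the next computation, conditionally on the past. Summing over the possible first failures, all computations are accurate except with probability at most

$$Cn^7e^{-n^\xi}+Cn^{-3}\le n^{-2}.$$

We work on this event.

Lemma 5.1 with $D=1$ and (C4) give $|\mathcal A|\le Cn^{2\alpha}\log^2n<n$. Consider a round just after its forward step, and suppose $T=\mathcal A\setminus S$ is nonempty. Rounding $x$ to the grid changes $Ef_{k,y,x}$ by at most $2/n$. So for each $k\in T$ we can choose $f_k=f_{k,y_k,x_k}$, with $x_k$ on the grid, such that $|Ef_k|\ge7\kappa/8$.

The vector $c_{\mathcal A}(S)$ vanishes outside $T$. Lemma 5.2 with $G=\mathcal A$, Lemma 5.1 and (9) therefore give

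$$
\sum_{k\in T}\{\mu_S(f_k)-Ef_k\}^2\le C(\log^2n)\,\|c_T(S)\|^2\le C(\log^2n)\,\lambda_J^2|T| . \tag{11}
$$

The total squared bias is thus bounded in proportion to the number of active features still missing. The number of $k\in T$ whose bias exceeds $\kappa/8$ in absolute value is at most

$$
Cn^{-4\gamma}(\log n)^{2J+2}|T|\le n^{-\gamma}|T| .
$$

Every other $k\in T$ has $\hat\omega_k\ge3\kappa/4-o(\kappa)$ and is added to $S$. After $J$ rounds, at most $n^{-\gamma J}|\mathcal A|<1$ active features remain. Hence $\mathcal A\subseteq S$.

In the last round, apply Lemma 5.2 with $G=\mathcal A\cup\{k\}$. For every $k,y,x$,

$$
|\mu_S(f_{k,y,x})-Ef_{k,y,x}|\le C|c_k(S)|\le C\lambda_J .
$$

Adding the sampling and grid errors gives $\max_k|\hat\omega_k-\omega_k|\le n^{-\alpha-\gamma}$. Both inclusions follow, and the size bound was proved above. For independent features, $\omega_k=0$ outside $\mathcal A$. □

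**Proof of Theorem 2.2.** Condition on the first half of the sample and on the event used above. Then $\mathcal A\subseteq\hat S$, $e(\hat S)\ge1/(4K^3)$ and $|\hat S|\le N_0n^{-\xi}$. Lemma 5.2 gives $\mu_{\hat S}(f)=Ef$ exactly.

Apply Lemma 5.4 with $N=\lfloor n/6\rfloor$. Removing the conditioning, we obtain

$$
P\{|\hat\mu(f)-Ef|>C(t/n)^{1/2}\}\le Ce^{-t}+2n^{-2},\qquad1\le t\le2n^\xi .
$$

Since $|\hat\mu(f)|\le2^m$ always, integrating this bound gives the mean squared error. The uniform bound is the second claim of Lemma 5.4 with $\mathcal F=\{1\}$ and $t=10\log n$. □

**Proof of Theorem 2.3.** Use Example 3.3. Form $s$ disjoint blocks of $q=\lfloor(p-1)/s\rfloor$ features from $\{2,\dots,p\}$. Draw $\mathcal I$ by choosing one feature uniformly from each block. Let $O=(\delta,\delta B)$ in part (a), and let $O=\delta$ in part (b).

Define a reference law $P_0$ for $(\boldsymbol X,O)$ as follows. The pair $(X_1,O)$ has the same law as in the example, and the other features are independent of this pair and standard normal. This law does not depend on $\mathcal I$. By (3), it does not depend on $b$ either. Let $\ell_{\mathcal I}$ be the likelihood ratio of one observation relative to $P_0$, and let $L_{\mathcal I}$ be that of the sample. Put $\chi=E_0(\ell_{\mathcal I}-1)^2$.

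Given $(X_1,O)$, the variable $\ell_{\mathcal I}-1$ is a centred function of $Z_{\mathcal I}$ under $P_0$. If $|\mathcal I\cap\mathcal I'|=j$, then $Z_{\mathcal I}$ and $Z_{\mathcal I'}$ have correlation $j/s$. A Hermite expansion gives $E_0(\ell_{\mathcal I}\ell_{\mathcal I'})\le1+\chi j/s$. For independent draws $\mathcal I,\mathcal I'$, it follows that

$$
\varepsilon_n:=E_{\mathcal I,\mathcal I'}\big[I(\mathcal I\cap\mathcal I'\ne\varnothing)E_0(L_{\mathcal I}L_{\mathcal I'})\big]\le\sum_{j\ge1}\binom sjq^{-j}e^{n\chi j/s}=\Big(1+\frac{e^{n\chi/s}}q\Big)^s-1 .
$$

In particular,

$$
n\chi/s\le n^\xi/2\quad\Longrightarrow\quad\varepsilon_n\le\exp(-n^\xi/4). \tag{12}
$$

*(a)* Take $a=1$. The pair $(\boldsymbol X,O)$ is equivalent to the observed data. Since $O$ takes three values, $\chi\le2$. If $2\alpha+\xi>1$, then (12) applies.

Disjoint pairs satisfy $E_0(L_{\mathcal I}L_{\mathcal I'})=1$. So for either sign of $b$, the mixture over $\mathcal I$ has chi-square divergence at most $\varepsilon_n$ from $P_0^n$. The total variation distance between the two mixtures thus tends to zero. By (3), their values of $P(Y\le0)=(1-EB)/2$ differ by at least $c$. Le Cam's two-point bound proves the first claim.

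For the bound $c/n$, take the mechanism $\Lambda(X_1)$ and $Y=Be^{X_1}$, where $B=\pm1$ is independent of $(\boldsymbol X,\delta)$ with mean $0$ or $n^{-1/2}$. Both laws lie in $\mathcal P$, and their samples have bounded Kullback–Leibler divergence. Apply the two-point bound again.

*(b)* Both $\log\Lambda$ and $\log(1-\Lambda)$ are Lipschitz. The ratio bound in the proof of Lemma 5.2 therefore gives $\chi\le Ca^2$. Take $b=1/4$ and $a^2=c_1n^{2\alpha+\xi-1}$, with $c_1>0$ small enough that (12) applies.

Let $\mathcal D=(\boldsymbol X_i,\delta_i)_{i\le n}$. Define

$$
\phi_{\mathcal I,i}=b\,\delta_i\{\operatorname{sign}Z_{\mathcal I,i}-h(X_{i1})\},\qquad \bar B_i=E(\delta_iB_i\mid\mathcal D),
$$

where the conditional expectation is taken under the mixture. Then $|\bar B_i|\le1$, and Bayes' formula gives

$$
E\bar B_i^2\le E|\bar B_i|=E_0\big|E_{\mathcal I}(L_{\mathcal I}\phi_{\mathcal I,i})\big|\le\big\{E_{\mathcal I,\mathcal I'}E_0(L_{\mathcal I}\phi_{\mathcal I,i}L_{\mathcal I'}\phi_{\mathcal I',i})\big\}^{1/2}.
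$$

For disjoint $\mathcal I,\mathcal I'$, condition on $(X_{l1},\delta_l)_{l\le n}$. Under $P_0$, the factors $L_{\mathcal I}\phi_{\mathcal I,i}$ and $L_{\mathcal I'}\phi_{\mathcal I',i}$ are then independent. Each has mean zero by the definition of $h$. Overlapping pairs contribute at most $\varepsilon_n$. Hence $E\|\bar B\|^2\le n\varepsilon_n^{1/2}\to0$, and $\|\bar B\|\le1$ with probability at least $1/2$.

Let $\mathbf w=(W_i\delta_i)_{i\le n}$, which is a function of $\mathcal D$. Given $(\mathcal D,\mathcal I)$, the $B_i$ are independent, with variances at least $3/4$. On the event $\|\bar B\|\le1$, the mean squared error given $\mathcal D$ is therefore at least

$$
(\mathbf w^T\bar B-EB)^2+\tfrac34\|\mathbf w\|^2\ge(|EB|-\|\mathbf w\|)_+^2+\tfrac34\|\mathbf w\|^2\ge\tfrac37(EB)^2 .
$$

Since $B=\operatorname{sign}Y$, (3) shows that the average risk over $\mathcal I$ is at least $ca^2$. The maximal risk is no smaller. □
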